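# Efficient high-dimensional inverse regression via adaptive column construction

Claude

*Autonomous unpublished manuscript*

## Abstract

The column selection approach of Jin and Luo makes higher-order inverse regression consistent when only $s$ of $p$ predictors are active. Its error bound is $s\{\log(p)/n\}^{1/2}$ divided by the strength of the selected columns. It requires $s^2\log p\ll n$ and carries no efficiency guarantee. We use the selected columns only as a starting point, and repeatedly construct new columns from the current reduced predictor. When the active coefficients are at least of order $\{\log(np)/n\}^{1/2}$, the resulting estimator has error of order $(s/n)^{1/2}$, with an explicit constant determined by a Fisher information matrix. For normal predictors and a regular link, no estimator has a smaller local minimax constant, even if it knows the active set, the covariance matrix and the link. Given a start that converges at any polynomial rate, the upper bound holds for $s\log p=O(n^{1-c})$, for any $c>0$. It allows non-normal predictors and an unknown non-sparse covariance matrix, and needs no smoothness of the link. For normal predictors, exact variable selection and asymptotic normality hold over the same range of $s$.

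## 1. Introduction

Let $X$ be a centred $p$-dimensional predictor with covariance matrix $\Sigma$, and let $Y$ be a real response. Sufficient dimension reduction (SDR) seeks the central subspace $\mathcal S_{Y|X}$, the smallest subspace whose basis $\beta_0\in\mathbb R^{p\times d}$ satisfies

$$Y\perp\!\!\!\perp X\mid\beta_0^\top X.\tag{1}$$

We normalize $\beta_0^\top\Sigma\beta_0=I_d$, and write $U=\beta_0^\top X$ and $V=X-\Sigma\beta_0U$. The nonzero rows of $\beta_0$ form the active set $A$, which has cardinality $s$.

Sliced inverse regression (SIR) [14], sliced average variance estimation (SAVE) [5] and directional regression [13] each build a candidate matrix $M=\Sigma^{-1}\Lambda$ from the moments of $X$ within $H$ slices of $Y$. The higher-order methods rest on

(A1) the linearity condition: $E(V\mid U)=0$;

(A2) the constant variance condition: $E(VV^\top\mid U)=\Sigma-\Sigma\beta_0\beta_0^\top\Sigma$.

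These conditions place the columns of $M$ in $\mathcal S_{Y|X}$. The coverage condition asks that the columns span it.

A higher-order candidate matrix has too many columns to be estimated as a whole when $p>n$. Jin and Luo [12] overcame this by selecting a few columns and discarding the rest. Their main result, Theorem 4, proves variable selection consistency and bounds the error of the estimated projection matrix by

$$O_P\big[(H^{1/2}s^{1/2}+s)\{\log(p)/n\}^{1/2}n^{\xi}\big],\tag{2}$$

where $n^{-\xi}$ bounds the strength of the columns from below. They leave open both efficiency in high dimensions and the use of a pool of columns that is not fixed in advance.

In this paper, we answer the first question by means of the second. A rough estimate of $U$ lets us construct $d$ columns that carry the Fisher information about $\mathcal S_{Y|X}$, and whose span is insensitive, to first order, to the error in that estimate. Iterating the construction improves Theorem 4 of [12] in three ways. For a fixed law of $(U,Y)$ with a finite information matrix $\mathcal I$, they are as follows.

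First, (2) is replaced by an exact risk of order $s/n$, which involves neither $\log p$ nor the strength of the initial columns. For instance, if $\Sigma=I_p$ and $s\to\infty$, the squared Frobenius error is

$$\{1+o_P(1)\}\,\frac{2(s-d)\operatorname{tr}(\mathcal I^{-1})}{n}.$$

We prove a matching lower bound and a normal limit.

Second, the growth condition on $s^2\log p$ is relaxed to one on $s\log p$. The initial estimator only has to converge at some polynomial rate.

Third, the signal needed for exact variable selection falls from above $s\{\log(p)/n\}^{1/2}$ to a constant multiple of $\{\log(np)/n\}^{1/2}$.

We use (A1) and (A2) directly, whereas [12] use them to justify coverage. We also take $X$ to be sub-Gaussian as a vector, whereas they assume this coordinate by coordinate. Proposition 2 compares the remaining conditions.

Section 2 reviews earlier results. Section 3 explains column construction at the population level, and Section 4 gives the estimator. The main theorems are in Section 5, and their limits are discussed in Section 6. All proofs are in the Appendix. Throughout, the $n$ observations are independent and identically distributed, their distribution may change with $n$, the dimension $d$ is fixed and known, and $s>d$.

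## 2. A review of column selection and efficient SDR

For a matrix $B$, let $B_i$ be its $i$th column and $B^j$ its $j$th row. Let $\mathcal S(B)$ be its column space, $\Pi(B)$ the projection onto that space, $B^\dagger$ its Moore–Penrose inverse, and $\tau_{\min}(B)$ its smallest singular value. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm, and we set

$$\|B\|_\Sigma=\|\Sigma^{1/2}B\|_F,\qquad \|B\|_1=\sum_j\|B^j\|,\qquad \|B\|_\infty=\max_j\|B^j\|.$$

The sample mean is $E_n$, and $\widehat\Sigma=E_n(XX^\top)$. "With high probability" means with probability tending to one. The letters $c$ and $C$ denote positive constants, and $a\lessapprox b$ means $a\le C(\log n)^Cb$.

The strength of a candidate matrix is

$$\gamma=\min\Big\{\max_i|b^\top M_i|:\ b\in\mathcal S_{Y|X},\ \|b\|=1\Big\}.$$

Besides coverage and sub-Gaussian coordinates, the hypotheses of Theorem 4 of [12] give

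$$\max_i\|\widehat\Lambda_i-\Lambda_i\|_\infty\le C\{H\log(p)/n\}^{1/2}\quad\text{with high probability},\tag{3}$$

where $\widehat\Lambda$ is the sample version of $\Lambda$. They also require

$$\begin{gathered}\max_i\|M_i\|\le C,\qquad (Hs+s^2)\log(p)/n=O(n^{-2\zeta_0}),\\ \gamma\ge cn^{-\xi},\qquad \min_{j\in A}\max_i|M_i^j|\ge cn^{-\kappa},\end{gathered}\tag{4}$$

with $\zeta_0>0$, $\xi<\zeta_0/\min(d,2)$ and $\kappa<\zeta_0$.

For SIR, the minimax rate under sparsity is $\{s\log(ep/s)/n\}^{1/2}$ at fixed signal strength [15, 20]. These results concern the order of the error and require an informative inverse mean.

For fixed $p$, Cook and Ni [4] optimized the weights on the columns of SIR, and Portier and Delyon [18] optimized over transformations of $Y$. Ma and Zhu [17] obtained the semiparametric efficiency bound and attained it by kernel smoothing under smoothness conditions. Ma, Jiang and Henmi [16] showed that (A1) and (A2) can be used for further gains.

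The closest high-dimensional work on efficiency that we know of treats single-index models. Eftekhari, Banerjee and Ritov [8] obtained asymptotically normal debiased estimators without a minimal signal condition. They reduced the variance by a Hermite expansion when $X$ is normal with known covariance. Xu, Jia, Chen and Chen [22] attained an efficiency bound after screening on an independent sample. They assume normal predictors, a link with six bounded derivatives, independent Gaussian-mixture errors, and a retained dimension below $n^{2/3}$. We treat the general model (1), with any fixed $d$ and nearly linear sparsity.

## 3. The idea of column construction

Let $z=(u,y)\in\mathbb R^{d+1}$, and let $\phi(z)\in\mathbb R^K$ collect the functions

$$\phi_\alpha(z)=e^{-\|z\|^2/2}z^\alpha/(\alpha!)^{1/2},\qquad |\alpha|\le\lceil\log n\rceil,$$

where $\alpha$ is a multi-index. Thus $K\lessapprox1$. The symbol $\nabla$ denotes differentiation in $u$, so $\nabla\phi$ is $K\times d$. For a working basis $B$, consider the candidate matrix

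$$\Sigma^{-1}E\{X\phi(B^\top X,Y)^\top\}-B\,E\{\nabla\phi(B^\top X,Y)\}^\top.\tag{5}$$

At $B=\beta_0$, its columns lie in $\mathcal S_{Y|X}$ by (A1). By (A2), so do the columns of its derivative in $B$. An error in $B$ therefore moves (5) out of the central subspace only at second order.

We next choose $d$ combinations of these columns. Put $\rho=1/\log n$. With $\phi$ evaluated at $(U,Y)$, define

$$\begin{gathered}P=E(\phi U^\top),\quad D=E(\nabla\phi),\quad J=P-D,\quad G=E(\phi\phi^\top)-PP^\top+\rho I_K,\\ \mathcal I_n=J^\top G^{-1}J,\qquad W=G^{-1}J\,\mathcal I_n^{-1/2}.\end{gathered}\tag{6}$$

Let $\psi=\phi-PU$, $\varepsilon=W^\top\psi$ and $M_\star=\beta_0\mathcal I_n^{1/2}$. Then

$$W^\top(\phi-DU)=M_\star^\top X+\varepsilon,\qquad E(X\varepsilon^\top)=0,\qquad \Omega:=E(\varepsilon\varepsilon^\top)\preceq I_d.\tag{7}$$

So the constructed columns $M_\star$ are the coefficients of a linear regression whose noise level is at most one. Their strength is governed by

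$$\mathcal J(a)=\sup_{h\in C_c^\infty(\mathbb R^{d+1})}\Big[2a^\top E\{Uh(U,Y)-\nabla h(U,Y)\}-E\{h(U,Y)^2\}\Big]\in[0,\infty].$$

We say that *the reduced model is fixed* if $\beta_0$ can be chosen so that the law of $(U,Y)$ does not depend on $n$.

**Proposition 1** *If the reduced model is fixed, then $a^\top\mathcal I_na$ increases to $\mathcal J(a)$ for every $a$, and $\liminf_n\tau_{\min}(\mathcal I_n)>0$. If $\mathcal J$ is finite, then $\mathcal J(a)=a^\top\mathcal Ia$ for a positive definite matrix $\mathcal I$, and $\mathcal I_n\to\mathcal I$ and $\Omega\to I_d$.*

In particular, the constructed columns need no coverage assumption of their own. To interpret $\mathcal I$, suppose $U$ given $Y=y$ has a positive, continuously differentiable density $f(\cdot,y)$ with respect to $N(0,I_d)$. If $g=\nabla\log f$ is square integrable, integration by parts gives $E(Uh-\nabla h)=E(gh)$, and hence

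$$\mathcal I=E\{g(U,Y)g(U,Y)^\top\}.\tag{8}$$

For normal $X$, the function $g$ is the score of $Y$ given $U=u$, so $\mathcal I$ is the Fisher information of the link.

The ingredients have precedents. Vectors of the form (5) underlie FastICA [11] and non-Gaussian component analysis [2]. Estimating a score by integration by parts goes back to Cox [6], and was used for efficient independent component analysis in [3]. Information matrices were used to characterize the central subspace in [23]. Our contribution is the high-dimensional estimator and its exact asymptotic theory.

## 4. High-dimensional column construction

Write

$$\omega=\{\log(np)/n\}^{1/2},\qquad \delta=s^{1/2}\omega.$$

For a matrix $\Gamma$ with $p$ rows and an index set $A'$, define

$$\mathcal L(B;\Gamma,\lambda,A')=\tfrac12\operatorname{tr}(B^\top\widehat\Sigma B)-\operatorname{tr}(B^\top\Gamma)+\lambda\sum_{j\notin A'}\|B^j\|.\tag{9}$$

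Any minimizer may be used below. To standardize a matrix $B$ is to replace it by $B(B^\top\widehat\Sigma B)^{-1/2}$.

### 4.1. The iterative procedure

For a standardized $B$, define $\widehat P,\widehat D,\widehat J,\widehat G,\widehat{\mathcal I},\widehat W$ by (6), with $E_n$ in place of $E$ and $B^\top X$ in place of $U$. Set

$$\widehat\Lambda(B)=E_n\{X\phi(B^\top X,Y)^\top\}-\widehat\Sigma B\widehat D^\top,\qquad \Gamma(B)=\widehat\Lambda(B)\widehat W.\tag{10}$$

With $\Gamma=\Gamma(B)$, minimizing (9) is a group lasso regression of the sample version of the response in (7) on $X$.

**Algorithm 1** Inverse regression by column construction

1. For each column of the initial candidate matrix, let $\widetilde M_i$ minimize $\mathcal L(\cdot\,;\widehat\Lambda_i,\widetilde\lambda,\emptyset)$.
2. Select $d$ of these columns in turn, each time taking one that is farthest from the span of those already selected. Let $M_{[0]}$ be the selected matrix and $\widehat\gamma$ the last of the $d$ distances. Set $A_0=\emptyset$.
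3. For $t=1,\ldots,T$, where $T=2\lceil\log_2n\rceil$, standardize $M_{[t-1]}$ to obtain $B$, and set
$$\begin{gathered}\lambda_t=\max(2^{-t}\widetilde\lambda/\widehat\gamma,\ c_1\omega),\qquad M_{[t]}\in\arg\min\mathcal L\{\cdot\,;\Gamma(B),\lambda_t,A_{t-1}\},\\ A_t=\{j:\|M_{[t]}^j\|>c_2\lambda_t\}.\end{gathered}$$
4. Let $\widehat A=A_T$, and let $\widehat M$ be $M_{[T]}$ with its rows outside $\widehat A$ set to zero. Return $\widehat A$ and $\widehat\Pi=\Pi(\widehat M)$.

Steps 1 and 2 are the forward selection of [12]. Removing the penalty from large rows is the multi-stage device of Zhang [24]. The additional cost is $O(\log n)$ group lasso fits with $d$ responses, and the sample is not split. The constants $c_1,c_2\ge1$ are sufficiently large, depending only on $d$ and the constants in (A3) below.

### 4.2. Regularity conditions

Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm, and put $\iota=\min\{1,\tau_{\min}(\mathcal I_n^{1/2})\}$.

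(A3) $\max_j\Sigma_{jj}\le C$, $\tau_{\min}(\Sigma)\ge c$, and $\|v^\top X\|_{\psi_2}\le C\|v\|_\Sigma$ for all $v$.

(A4) $\mathcal S(M)=\mathcal S_{Y|X}$, and $\max_i\|\widehat\Lambda_i-\widehat\Sigma M_i\|_\infty\le\widetilde\lambda/4$ with high probability.

(S1) For some $\zeta>0$,
$$\frac{s^{1/2}\widetilde\lambda/\gamma+\delta}{\iota^2}+\frac{\delta}{\tau_{\min}(M_\star)}=O(n^{-\zeta}).$$

(S2) $\min_{j\in A}\|M_\star^j\|\ge6c_1c_2\,\omega$.

Condition (A3) imposes no sparsity on $\Sigma$ or $\Sigma^{-1}$, and no bound on $\|\Sigma\|$. The lower bound on $\tau_{\min}(\Sigma)$ is also used in the proof of Theorem 2 of [12].

If the reduced model is fixed, $\iota$ is bounded below by Proposition 1. If in addition $\tau_{\min}(\beta_0)\ge c$, then (S1) says only that $s\log(p)/n$ and the initial error bound $s^{1/2}\widetilde\lambda/\gamma$ vanish at some polynomial rate.

Some conclusions are stronger under the following condition, which holds whenever $X$ is normal.

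(A5) $V$ is normal and independent of $U$.

**Proposition 2** *Suppose (A3), coverage and (3) hold, and $\omega\le1$.*

*(i) Condition (A4) holds with $\widetilde\lambda=C(H^{1/2}+\max_i\|M_i\|_\Sigma)\,\omega$ for a large $C$.*

*(ii) If the reduced model is fixed and (4) holds with $\xi<\zeta_0$ and $\kappa<\zeta_0$, then (S1) and (S2) hold for this $\widetilde\lambda$ and all large $n$.*

Thus, for a fixed reduced model, the growth and signal conditions of [12] imply ours, even without their restriction $\xi<\zeta_0/2$ for $d\ge2$.

For SAVE with $H$ fixed, $\operatorname{Var}(X\mid\text{slice})\preceq H\Sigma$ gives $\max_i\|M_i\|_\Sigma\le C$. Hence $\widetilde\lambda\asymp\omega$, and (S1) permits $s\log p=O(n^{1-c})$ when $\gamma$, $\iota$ and $\tau_{\min}(\beta_0)$ are bounded below.

## 5. Efficient high-dimensional sparse inverse regression

Let $\Pi_0=\Pi(\beta_0)$ and $Q=I_p-\Pi_0$. Let $\Theta$ be $(\Sigma_{AA})^{-1}$ padded with zeros to size $p\times p$. Define

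$$\mathcal R_n=\frac2n\operatorname{tr}(Q\Theta)\operatorname{tr}\{(\beta_0^\top\beta_0)^{-1}\mathcal I_n^{-1}\}.\tag{11}$$

Under (A3), $\mathcal R_n\asymp s/\{n\tau_{\min}^2(M_\star)\}$; see Appendix A.1.

**Theorem 1** *Suppose (A1)–(A4) and (S1) hold.*

*(i) With high probability, $\|\widehat\Pi-\Pi_0\|_F\le C\{s\log(np)/n\}^{1/2}/\tau_{\min}(M_\star)$.*

*(ii) Under (S2), there are random variables $\chi_n\ge0$ with $E\chi_n\le1$ and $\operatorname{Var}(\chi_n)=O(1/s)$ such that*
$$\|\widehat\Pi-\Pi_0\|_F^2=\{\chi_n+o_P(1)\}\,\mathcal R_n.$$

*(iii) Under (S2), with high probability, $|\widehat A\,\triangle\,A|\lessapprox s^2/(n\iota^4)$. In particular, $P(\widehat A=A)\to1$ if $s^2/\iota^4=O(n^{1-c})$ for some $c>0$.*

*(iv) Under (S2) and (A5), $P(\widehat A=A)\to1$ with no further restriction on $s$.*

For $p\ge n$ and fixed signal strength, part (i) has the minimax order known for sparse SIR, and it needs no minimal signal. The number of selection errors in part (iii) is always $o(s)$ by (S1). For $p\ge n$, the order of the signal in (S2) is necessary for exact selection already in the normal linear model [21].

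Part (ii) is the main improvement over (2). The next theorem identifies its limit.

**Theorem 2** *Suppose (A1)–(A4), (S1) and (S2) hold, the reduced model is fixed, and $\mathcal J$ is finite.*

*(i) We have $E\chi_n\to1$, and replacing $\mathcal I_n$ by $\mathcal I$ changes (11) by a factor $1+o(1)$. If $s\to\infty$, then*
$$\|\widehat\Pi-\Pi_0\|_F^2=\{1+o_P(1)\}\,\frac2n\operatorname{tr}(Q\Theta)\operatorname{tr}\{(\beta_0^\top\beta_0)^{-1}\mathcal I^{-1}\}.$$

*(ii) Suppose also that either (A5) holds or $s^2\log p=O(n^{1-c})$ for some $c>0$. For nonrandom unit vectors $a\perp\mathcal S_{Y|X}$ with $a^\top\Theta a\to\sigma_a^2$,*
$$n^{1/2}\beta_0^\top\widehat\Pi a\ \to\ N(0,\sigma_a^2\,\mathcal I^{-1})\quad\text{in distribution}.$$

We now show that the constant is optimal. Fix the law of $(U,Y)$. For $\Delta\in\mathbb R^{p\times d}$ supported on $A$ with $\beta_0^\top\Sigma\Delta=0$, put

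$$\beta=(\beta_0+\Delta)(I_d+\Delta^\top\Sigma\Delta)^{-1/2}.$$

Let $P_\Delta$ be the law of $(\Sigma\beta U+V,Y)$, where now $V\sim N(0,\Sigma-\Sigma\beta\beta^\top\Sigma)$ is independent of $(U,Y)$. If $U$ is normal, this is the multi-index model with $X\sim N(0,\Sigma)$ and a known link. Let $\mathcal N_n(b)$ consist of those $\Delta$ with $\|\Delta\|_\Sigma^2\le bs/n$ and $\|\Delta\|_\infty^2\le b\log(n)/n$.

**Theorem 3** *Suppose the density $f$ in (8) is positive and continuously differentiable in $u$, and $E\{(1+\|U\|^2)\|g\|^2\}<\infty$. Suppose $\Sigma$ satisfies the bounds in (A3) and $\mathcal R_n\to0$. Then*

$$\lim_{b\to\infty}\liminf_{n\to\infty}\ \inf_{\widetilde\Pi}\ \sup_{\Delta\in\mathcal N_n(b)}E_\Delta\min\Big\{\frac{\|\widetilde\Pi-\Pi(\beta_0+\Delta)\|_F^2}{\mathcal R_n},\ b\Big\}\ge1.$$

*The infimum is over all estimators, which may depend on $A$, $\Sigma$, $\beta_0$ and the law of $(U,Y)$.*

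Theorem 1(ii) bounds the same truncated risk by $1+o(1)$ along every sequence of models that meets its conditions. Moreover, $\mathcal R_n$ varies only by a factor $1+o(1)$ over $\mathcal N_n(b)$. So Algorithm 1 is locally asymptotically minimax whenever those conditions hold over the neighbourhoods. For (S2), this is the case when $\min_{j\in A}\|\beta_0^j\|/\omega\to\infty$.

As an example, let $X\sim N(0,I_p)$ and $Y=U^2+\sigma e$, where $e$ is independent standard normal noise. SIR is uninformative here, and SAVE has $\gamma\asymp\|\beta_0\|_\infty$. If the active coefficients have equal magnitude, the square of (2) is at best $s^3\log(p)/n$. Since $\mathcal I=4/\sigma^2$, our squared error is asymptotically $\sigma^2(s-1)/(2n)$, provided $s\to\infty$ and $s^2\log p=O(n^{1-c})$. If instead one coefficient is bounded away from zero, the same formula holds under (S2) for $s\log p=O(n^{1-c})$.

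## 6. Discussion

The initial candidate matrix determines whether the iteration starts close enough to the central subspace, but it has no first-order effect on the final error. Theorem 1 also covers irregular links. If $\mathcal J(a)=\infty$ for all $a\ne0$, monotone convergence on the unit sphere gives $\tau_{\min}(\mathcal I_n)\to\infty$. The error in part (ii) is then $o_P\{(s/n)^{1/2}\}$ when $\tau_{\min}(\beta_0)\ge c$.

Several questions remain. Without (A5), exact selection and the normal limit are proved only for $s$ below $n^{1/2}$. The lower bound concerns models satisfying (A5), and a non-normal $V$ may carry further information. Nearly linear sparsity requires initial columns of sufficient strength, as the example shows. Finally, the tuning here is asymptotic, and we have not studied its finite-sample performance.

# Appendix A Preliminary results

## A.1 Overview and notation

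Lemma 1 collects the concentration bounds, and Lemma 2 treats a single penalized fit. Lemma 3 shows that the constructed columns depend only weakly on the working basis. Conditions (A1)–(A3) and (S1) are assumed in these lemmas, and $n$ is large.

For matrices with $p$ rows, define a norm and its dual by

$$N(\Delta)=\|\Delta\|_\Sigma+s^{-1/2}\|\Delta\|_1,\qquad N^*(\Xi)=\sup\{\operatorname{tr}(\Delta^\top\Xi):N(\Delta)\le1\}.$$

Right multiplication by a matrix $S$ increases either norm by a factor of at most $\|S\|$. We also have

$$\|\Delta^\top\Xi\|\le N(\Delta)N^*(\Xi),\qquad N^*(\Xi)\le s^{1/2}\|\Xi\|_\infty,\qquad N^*(\Sigma\Delta)\le N(\Delta).$$

By (A3), $\|\Delta\|_F\le C\|\Delta\|_\Sigma$, and $N(\Delta)\le C\|\Delta\|_\Sigma$ if $\Delta$ is supported on $A$. In particular, $N(\beta_0)\le C$.

Choose $\Phi\in\mathbb R^{p\times(s-d)}$ supported on $A$, with $\Phi^\top\Sigma\Phi=I$ and $\Phi^\top\Sigma\beta_0=0$. Then $\Theta=\beta_0\beta_0^\top+\Phi\Phi^\top$. Put

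$$S_n=E_n(V\varepsilon^\top),\qquad Z=\Theta S_n=\Phi\,E_n(\Phi^\top X\varepsilon^\top).$$

By (1), Conditions (A1) and (A2) remain true conditionally on $(U,Y)$. Hence

$$E(XX^\top\mid U,Y)=\Sigma+\Sigma\beta_0(UU^\top-I_d)\beta_0^\top\Sigma.\tag{12}$$

The Cauchy–Schwarz inequality gives $(s-d)^2\le\operatorname{tr}(\Sigma_{AA})\operatorname{tr}(Q\Theta)$. Together with $\|\Theta\|\le C$, this yields

$$\operatorname{tr}(Q\Theta)\asymp s,\qquad \mathcal R_n=\frac2n\operatorname{tr}(Q\Theta)\|M_\star^\dagger\|_F^2\asymp\frac sn\|M_\star^\dagger\|^2.\tag{13}$$

## A.2 Review of classical results

*Quadratic processes.* Let $\mathcal V\subset\mathbb R^p$ contain zero, and let $\Gamma_0=E\sup_{v\in\mathcal V}v^\top\Sigma^{1/2}G_0$, where $G_0$ is standard normal. Suppose that $\|f_v\|_{\psi_2}\le C$ and $\|f_v-f_{v'}\|_{\psi_2}\le C\|v-v'\|_\Sigma$ on $\mathcal V$. For $x\ge1$, with probability at least $1-e^{-x}$,

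$$\sup_{v\in\mathcal V}|(E_n-E)f_v^2|\le C\Big\{\Big(\frac{\Gamma_0^2+x}{n}\Big)^{1/2}+\frac{\Gamma_0^2+x}{n}\Big\}.\tag{14}$$

This is Theorem 5.5 of [7] combined with the majorizing measure theorem [19].

*The van Trees inequality* [10]. Consider a density that is continuously differentiable in $\theta\in[-b,b]$, with centred score and Fisher information at most $I$. Under the prior density $b^{-1}\cos^2\{\pi\theta/(2b)\}$, every estimator based on $n$ observations has Bayes squared error at least $(nI+\pi^2/b^2)^{-1}$.

*Polar factors.* Write $|F|=(F^\top F)^{1/2}$. By [1], $\||F|-|F'|\|_F\le2^{1/2}\|F-F'\|_F$. For matrices of full column rank,

$$F|F|^{-1}-F'|F'|^{-1}=\{F-F'+F|F|^{-1}(|F'|-|F|)\}|F'|^{-1},$$

and therefore

$$\big\|F|F|^{-1}-F'|F'|^{-1}\big\|_F\le3\|F-F'\|_F/\tau_{\min}(F').\tag{15}$$

*Projections.* Let $B$ be a basis of $\mathcal S_{Y|X}$, and suppose $\|\mathcal EB^\dagger\|\le1/2$. Then

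$$\big\|\Pi(B+\mathcal E)-\Pi_0-Q\mathcal EB^\dagger-(Q\mathcal EB^\dagger)^\top\big\|_F\le C\|\mathcal EB^\dagger\|_F^2.\tag{16}$$

To see this, reduce to $B^\top B=I_d$ and expand the inverse Gram matrix. The two linear terms are orthogonal in the Frobenius inner product.

## A.3 Concentration

**Lemma 1** *With high probability, the following hold for all $v\in\mathbb R^p$ and $\Delta\in\mathbb R^{p\times d}$.*

*(i) If $w=1$ or $w$ is an entry of $\nabla\phi(U,Y)-D$, then $N^*\{(E_n-E)(wXX^\top)v\}\le C\delta N(v)$.*

*(ii) $E_n\{(v^\top X)^2\min(1,\|\Delta^\top X\|)\}\lessapprox\{N(\Delta)+\delta\}N(v)^2$.*

*(iii) Each of $\|S_n\|_\infty$, $\|Z\|_\infty$ and $\|S_n-\Sigma Z\|_\infty$ is at most $C\omega$, and $\|E_n(V\psi^\top)\|_\infty\lessapprox\omega$.*

*(iv) $N(Z)\le(s/n)^{1/2}(\log n)^{1/4}$. The sample means of $UU^\top$, $\phi U^\top$, $\phi\phi^\top$ and $\nabla\phi$, evaluated at $(U,Y)$, differ from their expectations by $\lessapprox n^{-1/2}$.*

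*Proof* Summing over all multi-indices gives $\sum_\alpha\phi_\alpha(z)\phi_\alpha(z')=e^{-\|z-z'\|^2/2}$. Differentiating this identity shows that $\phi$ and its first two derivatives are bounded in norm, uniformly in $n$. Since $\|W\|\le\rho^{-1/2}$, we also have $\|\psi\|+\|\varepsilon\|\lessapprox1+\|U\|$.

Take $\mathcal V=\{v:N(v)\le1\}$. Then $\Gamma_0\le s^{1/2}E\|\Sigma^{1/2}G_0\|_\infty\le C(s\log p)^{1/2}$. Apply (14), with $x=\log n$, to $f_v=w_+^{1/2}v^\top X$ and to $f_v=w_-^{1/2}v^\top X$, where $w_\pm$ are the positive and negative parts of $w$. Polarization and a union bound over the $Kd+1$ weights give (i).

For (ii), apply (14) to $f_v=(|v^\top X|-\log n)_+$. On $\mathcal V$ we have $Ef_v^2\le C/n$, so $E_nf_v^2\le C\delta$. Now use $(v^\top X)^2\le2\log^2n+2f_v^2$, together with the bound $E_n\|\Delta^\top X\|\le CN(\Delta)$ from (i).

Each entry in (iii) is a sample mean of some $\eta=(v^\top V)\varepsilon_l$ or $\eta=V_j\psi_\alpha$. Here $v$ is $e_j$, $\Theta e_j$ or $e_j-\Theta\Sigma e_j$, with $e_j$ a coordinate vector, so $\|v\|_\Sigma\le C$. Conditions (A1) and (A2) give $E\eta=0$ and $E\eta^2\le C$. The sub-exponential norm of $\eta$ is $\lessapprox1$, and $\omega=O(n^{-\zeta})$. Hence

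$$Ee^{\pm\omega\eta}\le1+\tfrac12\omega^2E\eta^2+\omega^3E(|\eta|^3e^{\omega|\eta|})\le e^{C\omega^2}.$$

Thus $P(|E_n\eta|>x\omega)\le2(np)^{C-x}$, and a union bound proves (iii).

Part (iv) follows from Markov's inequality, because $E\|Z\|_\Sigma^2\le sd/n$ and the other summands have bounded second moments. □

We work on this event from now on. By (i),

$$N^*\{(\widehat\Sigma-\Sigma)\Delta\}\le C\delta N(\Delta).\tag{17}$$

Let $\widehat\Theta$ be $(\widehat\Sigma_{AA})^{-1}$ padded with zeros. Since $\widehat\Theta\Xi$ is supported on $A$ and $\|\widehat\Theta\Xi\|_{\widehat\Sigma}^2=\operatorname{tr}(\Xi^\top\widehat\Theta\Xi)$, (17) implies

$$N(\widehat\Theta\Xi)\le CN^*(\Xi).\tag{18}$$

## A.4 One penalized fit

**Lemma 2** *Let $B^\circ$ have at most $d$ columns and be supported on $A$. Suppose that $|A'\setminus A|\le s$ and*

$$\Gamma-\widehat\Sigma B^\circ=\Upsilon+\Xi,\qquad \|\Upsilon\|_\infty\le\lambda/4,\qquad N^*(\Xi)\le\epsilon\le s^{1/2}\lambda/4.$$

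*Let $B$ minimize (9), and put $A''=\{j:\|B^j\|>c_2\lambda\}$.*

*(i) We have $N(B-B^\circ)\le Cs^{1/2}\lambda$ and $|A''\setminus A|\le s$.*

*(ii) Suppose also that $\Upsilon$ vanishes on $A$ and that $\min_{j\in A}\|(B^\circ)^j\|\ge2c_2\lambda$. With $x=\lambda|A'\triangle A|^{1/2}+\epsilon$, we have $N(B-B^\circ)\le Cx$ and $\lambda|A''\triangle A|^{1/2}\le x/4$.*

*Proof* Write $\mathcal E=B-B^\circ$ and $S=A\cup A'$, so that $|S|\le2s$. In this proof, a set subscript selects rows. Comparing (9) at $B$ and $B^\circ$ gives

$$\tfrac12\|\mathcal E\|_{\widehat\Sigma}^2\le\operatorname{tr}(\mathcal E^\top\Upsilon)+\epsilon N(\mathcal E)+\lambda\|\mathcal E_{A\setminus A'}\|_1-\lambda\|\mathcal E_{S^c}\|_1.$$

Put $b=\epsilon+\|\Upsilon_S\|_F+\lambda|A\setminus A'|^{1/2}$, so that $b\le2s^{1/2}\lambda$. Separating the rows in $S$ from the others gives

$$\tfrac12\|\mathcal E\|_{\widehat\Sigma}^2+\tfrac12\lambda\|\mathcal E_{S^c}\|_1\le Cb\|\mathcal E\|_\Sigma.$$

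It follows that $N(\mathcal E)\le C\|\mathcal E\|_\Sigma$. By (17), $\|\mathcal E\|_{\widehat\Sigma}^2\ge\|\mathcal E\|_\Sigma^2/2$. Hence $N(\mathcal E)\le Cb$, where $C$ does not depend on $c_2$. In case (ii), $b\le2x$.

Every $j\in A''\setminus A$ has $\|\mathcal E^j\|\ge c_2\lambda$. In case (ii), so does every $j\in A\setminus A''$. There are at most $\|\mathcal E\|_F^2/(c_2\lambda)^2$ such rows, and taking $c_2$ large completes the proof. □

## A.5 Stability of the constructed columns

Let $B_\Delta$ be the standardization of $\beta_0+\Delta$. Define

$$\mathcal P=I_p-\widehat\Sigma\beta_0(\beta_0^\top\widehat\Sigma\beta_0)^{-1}\beta_0^\top,\qquad \Psi(\Delta)=\mathcal P\,\Gamma(B_\Delta),$$

and $R(\Delta)=(\beta_0^\top\widehat\Sigma\beta_0)^{-1}\beta_0^\top\Gamma(B_\Delta)$. Then

$$\Gamma(B_\Delta)=\widehat\Sigma\beta_0R(\Delta)+\Psi(\Delta).\tag{19}$$

**Lemma 3** *Suppose $\delta/\iota\le r\le\iota n^{-\zeta/2}$. Uniformly over such $r$ and over $N(\Delta),N(\Delta')\le r$,*

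$$N^*\{\Psi(\Delta)-\Psi(\Delta')\}\lessapprox rN(\Delta-\Delta'),\qquad N^*\{\Psi(0)-S_n\}\lessapprox n^{-1/2}\delta/\iota,\tag{20}$$

$$\|R(\Delta)-R(\Delta')\|\lessapprox N(\Delta-\Delta'),\qquad \|R(\Delta)-\mathcal I_n^{1/2}\|\lessapprox r.\tag{21}$$

*In particular, $\mathcal I_n^{-1/2}R(\Delta)=I_d+o(1)$ and $\|R(\Delta)^{-1}\|\le2/\iota$.*

*Proof* *The weights.* By (17) and Lemma 1(iv), the map $\Delta\mapsto B_\Delta$ is $C$-Lipschitz in $N$, and $N(B_0-\beta_0)\lessapprox n^{-1/2}$. The bounds on $\phi$ and the Cauchy–Schwarz inequality show that $\widehat P$, $\widehat D$ and $\widehat G$ are $C$-Lipschitz in $\Delta$. At $\Delta=0$, they differ from $P$, $D$ and $G$ by $\lessapprox n^{-1/2}$.

Both $G$ and $\widehat G$ dominate $\rho I_K$. Thus $\widehat F=\widehat G^{-1/2}\widehat J$ has Lipschitz constant $\lessapprox1$, and at zero it differs from $G^{-1/2}J$ by $\lessapprox n^{-1/2}$. In particular, $\tau_{\min}(\widehat F)\ge\iota/2$.

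Now $\widehat{\mathcal I}^{1/2}=|\widehat F|$ and $\widehat W=\widehat G^{-1/2}\widehat F|\widehat F|^{-1}$. By the bounds on polar factors, their Lipschitz constants are $\lessapprox1$ and $\lessapprox1/\iota$, respectively. At zero, their distances from $\mathcal I_n^{1/2}$ and $W$ are $\lessapprox n^{-1/2}$ and $\lessapprox n^{-1/2}/\iota$. Both have norm $\lessapprox1$.

*The columns.* Formula (10) defines $\widehat\Lambda(B)$ also when $B$ is not standardized. Suppose $N(B-\beta_0)\le r'\le1$. The derivative of $\widehat\Lambda$ in a direction $\dot B$ with $N(\dot B)=1$ is

$$E_n\big[XX^\top\dot B\{\nabla\phi(B^\top X,Y)-\widehat D\}^\top\big]-\widehat\Sigma B\dot D^\top,\tag{22}$$

where the derivative $\dot D$ of $\widehat D$ satisfies $\|\dot D\|\le C$.

The operator $\mathcal P$ is bounded in $N^*$ and annihilates $\widehat\Sigma\beta_0$. So it maps the second term of (22) to a matrix of $N^*$-norm at most $Cr'$.

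In the first term, we have $\|\widehat D-D\|\lessapprox r'+n^{-1/2}$ and

$$\|\nabla\phi(B^\top X,Y)-\nabla\phi(U,Y)\|\le C\min\{1,\|(B-\beta_0)^\top X\|\}.$$

Apply the Cauchy–Schwarz inequality with this minimum as a weight, and then Lemma 1(ii). Replacing the braces in (22) by $\nabla\phi(U,Y)-D$ therefore costs $\lessapprox r'+\delta$ in $N^*$. By Lemma 1(i), next replacing $E_n$ by $E$ costs $\lessapprox\delta$.

Since $\nabla\phi(U,Y)-D$ is centred, (12) shows that the resulting expectation has the form $\Sigma\beta_0S$ with $\|S\|\le C$. Finally, $\mathcal P\Sigma\beta_0=\mathcal P(\Sigma-\widehat\Sigma)\beta_0$ has $N^*$-norm at most $C\delta$. Hence $B\mapsto\mathcal P\widehat\Lambda(B)$ has Lipschitz constant $\lessapprox r'+\delta$ on the ball of radius $r'$.

At the centre of the ball,

$$\mathcal P\widehat\Lambda(\beta_0)=\mathcal PE_n(X\psi^\top)=E_n(V\psi^\top)+\{\Sigma\beta_0-\widehat\Sigma\beta_0(\beta_0^\top\widehat\Sigma\beta_0)^{-1}\}E_n(U\psi^\top).$$

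The first term has $N^*$-norm $\lessapprox\delta$. Since $E(U\psi^\top)=0$, the second has $N^*$-norm $\lessapprox\delta n^{-1/2}$. Consequently,

$$N^*\{\mathcal P\widehat\Lambda(B_\Delta)\}\lessapprox\delta+r^2,\qquad N^*\{\mathcal P\widehat\Lambda(B_0)-E_n(V\psi^\top)\}\lessapprox\delta n^{-1/2}.$$

*Conclusion.* The product $\Psi=\mathcal P\widehat\Lambda\widehat W$ has Lipschitz constant $\lessapprox r+(\delta+r^2)/\iota\le3r$. Since $S_n=E_n(V\psi^\top)W$, the bound at zero also follows. This proves (20).

For (21), note that $B_\Delta^\top\Gamma(B_\Delta)=\widehat J^\top\widehat W=\widehat{\mathcal I}^{1/2}$. So (19) gives

$$R(\Delta)=(B_\Delta^\top\widehat\Sigma\beta_0)^{-1}\{\widehat{\mathcal I}^{1/2}-B_\Delta^\top\Psi(\Delta)\}.$$

Each factor has norm and Lipschitz constant $\lessapprox1$. The factors differ from $I_d$ and $\mathcal I_n^{1/2}$, respectively, by $\lessapprox r$. □

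# Appendix B Proofs of the propositions and theorems

## B.1 Proof of Proposition 1

Write $\jmath(h)=E(Uh-\nabla h)$. Multiplying by smooth cutoffs and using dominated convergence, we may enlarge the class in the definition of $\mathcal J$ without changing the supremum. The enlarged class consists of all smooth $h$ with $\nabla h$ bounded and $|h|\le C(1+\|u\|)$.

We have $\jmath(b^\top u)=0$ and $\jmath(v^\top\phi)=J^\top v$. Maximizing first over $b$ and then over $v$ gives

$$a^\top\mathcal I_na=\max_{v,b}\{2a^\top\jmath(h)-Eh^2-\rho\|v\|^2\},\qquad h=v^\top\phi+b^\top u.$$

This is nondecreasing in $n$ and at most $\mathcal J(a)$. The Hermite-function expansion of a function in $C_c^\infty$ converges uniformly together with its first derivatives, and its partial sums are finite combinations of the $\phi_\alpha$. Since $\rho\to0$, the limit is $\mathcal J(a)$.

Suppose $\mathcal J(a)=0$ for a unit vector $a$. Then $a^\top\jmath(h)=0$ for every $h$ in the enlarged class. Taking sines and cosines shows that the characteristic function $\varphi(t,t')$ of $(U,Y)$ satisfies $a^\top\nabla_t\varphi=-(a^\top t)\varphi$. Hence $a^\top U$ is standard normal and independent of $((I_d-aa^\top)U,Y)$. Together with (1), this gives $Y\perp\!\!\!\perp X\mid(I_d-aa^\top)U$, which contradicts the minimality of $\mathcal S_{Y|X}$.

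The increasing open sets $\{a:a^\top\mathcal I_na>0\}$ therefore cover the unit sphere. Compactness and monotonicity give the lower bound on $\tau_{\min}(\mathcal I_n)$.

If $\mathcal J$ is finite, then $\mathcal I_n\to\mathcal I$ by polarization. Rescaling $h$ in the definition of $\mathcal J$ gives $\{a^\top\jmath(h)\}^2\le\mathcal J(a)Eh^2$. For a unit vector $b$, take $h=b^\top\varepsilon$ and $a=\mathcal I_n^{-1/2}b$. Then $\jmath(h)=\mathcal I_n^{1/2}b$, so

$$1\le(b^\top\mathcal I_n^{-1/2}\mathcal I\,\mathcal I_n^{-1/2}b)(b^\top\Omega b).$$

Since $\Omega\preceq I_d$, we conclude that $\Omega\to I_d$. □

## B.2 Proof of Proposition 2

By coverage, $M_i=\beta_0b_i$ with $\|b_i\|=\|M_i\|_\Sigma$. Bernstein's inequality gives $\|(\widehat\Sigma-\Sigma)\beta_0\|_\infty\le C\omega$ with high probability. Combining this with (3) proves (i).

For (ii), the bound $\|\Sigma_{AA}\|\le Cs$ implies $\|M_i\|_\Sigma\le Cs^{1/2}$ and $\tau_{\min}(\beta_0)\ge cs^{-1/2}$. By Proposition 1 and (4),

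$$\iota\ge c,\qquad s^{1/2}\widetilde\lambda/\gamma\lessapprox n^{\xi-\zeta_0},\qquad \delta+\delta/\tau_{\min}(M_\star)\le Cs\omega\lessapprox n^{-\zeta_0}.$$

These give (S1). For $j\in A$,

$$\|M_\star^j\|\ge c\|\beta_0^j\|\ge cs^{-1/2}\max_i|M_i^j|\ge cs^{-1/2}n^{-\kappa}.$$

The last expression divided by $\omega$ diverges, because $s\omega\lessapprox n^{-\zeta_0}$ and $\kappa<\zeta_0$. This gives (S2). □

## B.3 Proof of Theorem 1

We omit the phrase "with high probability".

*Step 1: the initial estimate.* Lemma 2(i), with $A'=\emptyset$ and $\Xi=0$, gives $\max_iN(\widetilde M_i-M_i)\le Cs^{1/2}\widetilde\lambda=o(\gamma)$. Some unit vector in $\mathcal S_{Y|X}$ is orthogonal to the first $d-1$ selected columns $\widetilde M_i$. The definition of $\gamma$ then gives $\widehat\gamma\ge\gamma/2$.

The greedy rule factors $M_{[0]}$ into three matrices. The first has orthonormal columns. The second is diagonal with entries at least $\widehat\gamma$. The third is unit upper triangular with entries in $[-1,1]$, so its inverse has norm at most $2^{d-1}$. Hence $\tau_{\min}(M_{[0]})\ge2^{1-d}\widehat\gamma$.

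Write the corresponding columns of $M$ as $\beta_0R_0$. Then $\tau_{\min}(R_0)\ge c\widehat\gamma$, and $\Delta_0=M_{[0]}R_0^{-1}-\beta_0$ satisfies $N(\Delta_0)\le Cs^{1/2}\widetilde\lambda/\widehat\gamma$.

*Step 2: localization.* The inner product $\phi(z)^\top\phi(z')$ depends only on $\|z\|$, $\|z'\|$ and $z^\top z'$. An orthogonal transformation of $u$ therefore acts orthogonally on $\phi$. It follows from (6) and (10) that $\Gamma(BO)=\Gamma(B)O$ for orthogonal $O$. Such a rotation changes neither the column spaces nor the row norms in Algorithm 1. So we may analyse each iteration using any standardized basis of the current space.

Given $\Delta_{t-1}$, we use the basis $B_{\Delta_{t-1}}$ and define

$$Z_t=M_{[t]}-\beta_0R(\Delta_{t-1}),\qquad \Delta_t=Z_tR(\Delta_{t-1})^{-1}.$$

Then $\mathcal S(M_{[t]})=\mathcal S(\beta_0+\Delta_t)$. Extend the formula for $\lambda_t$ to $t=0$, and put $r_t=C_0s^{1/2}\lambda_t/\iota$ for a large constant $C_0$. By (S1), $\delta/\iota\le r_t\le C\iota n^{-\zeta}$. We claim that

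$$N(\Delta_t)\le r_t,\qquad |A_t\setminus A|\le s.\tag{23}$$

Step 1 proves this for $t=0$. If it holds at $t-1$, then (20) and $\lambda_{t-1}\le2\lambda_t$ give

$$N^*\{\Psi(\Delta_{t-1})-S_n\}\lessapprox r_{t-1}^2\lessapprox n^{-\zeta}s^{1/2}\lambda_t.$$

Also $\|S_n\|_\infty\le\lambda_t/4$ when $c_1$ is large. Apply Lemma 2(i) to (19), with $B^\circ=\beta_0R(\Delta_{t-1})$ and $\Upsilon=S_n$. This gives $|A_t\setminus A|\le s$ and $N(Z_t)\le Cs^{1/2}\lambda_t$, where $C$ does not depend on $C_0$. Since $\|R(\Delta_{t-1})^{-1}\|\le2/\iota$, (23) follows.

For $t\ge t_1:=T/2$, we have $\lambda_t=\lambda:=c_1\omega$. For any $B^\circ$ supported on $A$, the final thresholding satisfies

$$\|\widehat M-B^\circ\|_F\le\|M_{[T]}-B^\circ\|_F+c_2\lambda|A\setminus A_T|^{1/2}.\tag{24}$$

Write $R=R(\Delta_{T-1})$. Then $\|\widehat M-\beta_0R\|_F\le C\delta$ and $\beta_0R=M_\star\{I_d+o(1)\}$. Part (i) follows from (16) and (S1).

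*Step 3: an oracle fixed point.* Consider the map

$$\mathcal F(\Delta)=\widehat\Theta\,\Psi(\Delta)R(\Delta)^{-1}$$

on the ball of matrices supported on $A$ with $\|\Delta\|_\Sigma\le\delta/\iota$. On this ball, $N^*(\Psi)\lessapprox\delta$. By (18) and Lemma 3, the Lipschitz constant of $\mathcal F$ is $\lessapprox\delta/\iota^2$, and so tends to zero. Since $\widehat\Theta S_n=\widehat\Theta\Sigma Z$, we also have

$$N\{\mathcal F(0)\}\le C\{N(Z)+n^{-1/2}\}/\iota=o(\delta/\iota).$$

Thus $\mathcal F$ maps the ball into itself and is a $1/2$-contraction for $\|\cdot\|_\Sigma$. Its unique fixed point $\Delta^o$ satisfies $N(\Delta^o)\lessapprox(s/n)^{1/2}/\iota$. Put

$$Z^o=\Delta^oR(\Delta^o)=\widehat\Theta\,\Psi(\Delta^o).$$

On samples where $\mathcal F$ is not such a contraction, set $\Delta^o=Z^o=0$. Both matrices are then functions of the sample of $(X_A,Y)$ alone.

Write

$$\Psi(\Delta^o)-\widehat\Sigma Z=(S_n-\Sigma Z)+\Xi^o,\qquad \Xi^o=\Psi(\Delta^o)-S_n-(\widehat\Sigma-\Sigma)Z.$$

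The matrix $S_n-\Sigma Z$ vanishes on $A$, so $Z^o-Z=\widehat\Theta\Xi^o$. By (17), (18) and (20), there is a nonrandom $\epsilon_n$ such that

$$N^*(\Xi^o)+N(Z^o-Z)\le\epsilon_n\lessapprox(s/n)^{1/2}\delta/\iota^2.\tag{25}$$

By (S1), $\epsilon_n\lessapprox n^{-\zeta}(s/n)^{1/2}$.

*Step 4: convergence to the oracle.* Assume (S2). Suppose a matrix $Z^\circ$ supported on $A$ and a number $\epsilon^\circ=o(\delta)$ satisfy

$$\begin{gathered}\Psi(\Delta^o)-\widehat\Sigma Z^\circ=\Upsilon+\Xi,\qquad \Upsilon\text{ vanishes on }A,\qquad \|\Upsilon\|_\infty\le\lambda/4,\\ N^*(\Xi)+N(Z^\circ-Z^o)\le\epsilon^\circ,\qquad \|(Z^\circ)^j\|\le\lambda+\|M_\star^j\|/4\quad(j\in A).\end{gathered}\tag{26}$$

By Lemma 1(iii) and (25), the pair $(Z^\circ,\epsilon^\circ)=(Z,\epsilon_n)$ qualifies. Step 6 will use a second pair.

For $t\ge t_1$, both $\Delta_t$ and $\Delta^o$ lie in a ball of $N$-radius $C\delta/\iota$. Choose $\mu\lessapprox\delta/\iota$ that bounds both the Lipschitz constant of $\Psi$ on this ball and $N(\Delta^o)$ times that of $R(\cdot)$. Set

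$$x_t=\lambda|A_t\triangle A|^{1/2}+\mu N(\Delta_t-\Delta^o).$$

For $t>t_1$, apply Lemma 2(ii) with

$$B^\circ=\beta_0R(\Delta_{t-1})+Z^\circ,\qquad \epsilon=\epsilon^\circ+\mu N(\Delta_{t-1}-\Delta^o)=o(\delta).$$

Its row condition holds because, for $j\in A$, Lemma 3 and (S2) give $\|(B^\circ)^j\|\ge\|M_\star^j\|/2-\lambda\ge2c_2\lambda$. We obtain

$$N(Z_t-Z^\circ)\le C(x_{t-1}+\epsilon^\circ),\qquad \lambda|A_t\triangle A|^{1/2}\le(x_{t-1}+\epsilon^\circ)/4.$$

The identity

$$\Delta_t-\Delta^o=\big[Z_t-Z^o+\Delta^o\{R(\Delta^o)-R(\Delta_{t-1})\}\big]R(\Delta_{t-1})^{-1}$$

now gives $N(\Delta_t-\Delta^o)\le C(x_{t-1}+\epsilon^\circ)/\iota$. Since $\mu/\iota\to0$, it follows that $x_t\le(x_{t-1}+\epsilon^\circ)/2$.

As $x_{t_1}\le1$, both $x_{T-1}$ and $x_T$ are at most $\epsilon^\circ+2/n$. By (24),

$$\|\widehat M-\beta_0R-Z^\circ\|_F+\lambda|\widehat A\triangle A|^{1/2}\le C(\epsilon^\circ+n^{-1}).\tag{27}$$

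Taking $(Z^\circ,\epsilon^\circ)=(Z,\epsilon_n)$ and using (25) proves part (iii).

*Step 5: the risk.* We have $\|Z\|_F=O_P\{(s/n)^{1/2}\}$ and $R^{-1}\mathcal I_n^{1/2}=I_d+o_P(1)$. So (27) gives

$$\big\|\widehat MR^{-1}\mathcal I_n^{1/2}-M_\star-Z\big\|_F=o_P\{(s/n)^{1/2}\}.$$

By (S1), $\mathcal R_n\to0$. Hence (13) and (16) yield the expansion in part (ii), with

$$\chi_n=2\|QZM_\star^\dagger\|_F^2/\mathcal R_n=\Big\|n^{-1/2}\sum_{i=1}^n\eta_i\Big\|^2.$$

Here the $\eta_i$ are independent copies of $\eta=\{2/(n\mathcal R_n)\}^{1/2}\operatorname{vec}(Q\Theta V\varepsilon^\top M_\star^\dagger)$. By (A1) and (A2), $\eta$ is centred, with covariance matrix

$$\Sigma_\eta=\frac{2}{n\mathcal R_n}\,\{(M_\star^\dagger)^\top\Omega M_\star^\dagger\}\otimes(Q\Theta Q).$$

Consequently,

$$\tau_{\min}(\Omega)\le E\chi_n=\operatorname{tr}(\Sigma_\eta)\le1,\qquad \|\Sigma_\eta\|\le C/s.\tag{28}$$

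Also $\|\eta\|^2\le C\|\Phi^\top X\|^2\|\varepsilon\|^2/s$, so $E\|\eta\|^4\lessapprox1$. Since $s=O(n^{1-2\zeta})$,

$$\operatorname{Var}(\chi_n)\le2\operatorname{tr}(\Sigma_\eta^2)+E\|\eta\|^4/n=O(1/s).$$

This proves part (ii).

*Step 6: exact selection under (A5).* We verify (26) with $Z^\circ=Z^o$, $\Xi=0$ and $\epsilon^\circ=0$.

At $B=B_{\Delta^o}$, the matrix $\Upsilon=\Psi(\Delta^o)-\widehat\Sigma Z^o$ equals $E_n(X\widehat e^{\,\top})$. Here $\widehat e$ is the least squares residual from regressing $\widehat W^\top\{\phi(B^\top X,Y)-\widehat DB^\top X\}$ on $X_A$. Thus $\Upsilon$ vanishes on $A$. Comparing with the regression on $B^\top X$ alone gives

$$E_n\|\widehat e\|^2\le\operatorname{tr}\{\widehat W^\top(\widehat G-\rho I_K)\widehat W\}\le d.$$

For $j\notin A$, we may replace $X_j$ in $\Upsilon^j$ by $X_j-\Sigma_{jA}\Sigma_{AA}^{-1}X_A$. This variable is a linear function of $V$ that is uncorrelated with $V_A$. Under (A5), it is normal with bounded variance and independent of $(X_A,Y)$. Conditioning on the sample of $(X_A,Y)$ and taking a union bound gives $\|\Upsilon\|_\infty\le C\omega\le\lambda/4$.

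For the active rows, we use rotational invariance, a device familiar from high-dimensional M-estimation [9]. Put $\mathcal E=\Phi^\top\Sigma(Z^o-Z)$, so that

$$Z^o-Z=\Phi\mathcal E+\beta_0S,\qquad S=\beta_0^\top\Sigma(Z^o-Z).\tag{29}$$

By (25), both $\|\mathcal E\|_F$ and $\|S\|$ are at most $\epsilon_n$.

Under (A5), replacing every $\Phi^\top X$ by $O\Phi^\top X$, for an orthogonal $O$ and with $(U,Y)$ fixed, preserves the law of the sample of $(X_A,Y)$. The ball and the map in Step 3 are equivariant under this transformation, and so is $Z$. Hence $O\mathcal E$ has the same law as $\mathcal E$. The tail bound for a coordinate of a uniform unit vector then gives, for each fixed $b$,

$$P\big\{\|b^\top\mathcal E\|>x\|b\|\,\|\mathcal E\|_F/(s-d)^{1/2}\big\}\le2d\,e^{-x^2/2}.\tag{30}$$

Take $b^\top=\Phi^j$ for each $j\in A$, and $x=2(\log n)^{1/2}$. Since $\|\Phi\|\le C$,

$$\|\Phi\mathcal E\|_\infty\lessapprox\epsilon_n/s^{1/2}\lessapprox n^{-1/2-\zeta}.$$

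Moreover, $\|\beta_0^jS\|\le\|M_\star^j\|\epsilon_n/\iota=o(\|M_\star^j\|)$ and $\|Z\|_\infty\le\lambda/4$. This completes the verification of (26). Now (27) becomes

$$\|\widehat M-\beta_0R-Z^o\|_F+\lambda|\widehat A\triangle A|^{1/2}\le C/n.\tag{31}$$

Since $n\lambda\to\infty$, we conclude that $\widehat A=A$. □

## B.4 Proof of Theorem 2

Part (i) follows from Proposition 1, (28) and Theorem 1(ii).

For part (ii), we first show that

$$a^\top\widehat M=a^\top Z+o_P(n^{-1/2}).\tag{32}$$

If $s^2\log p=O(n^{1-c})$, then $\epsilon_n=o(n^{-1/2})$ by (25), and (32) follows from (27) and $a^\top\beta_0=0$. Under (A5), (29) and (31) give $a^\top\widehat M=a^\top Z+a^\top\Phi\mathcal E+O_P(1/n)$. The middle term is $o_P(n^{-1/2})$ by (30).

Write $B=\widehat MR^{-1}=\beta_0+\Delta$. By (S1) and $\mathcal I_n\to\mathcal I$, we have $\|\Delta\|/\tau_{\min}(\beta_0)=o_P(1)$. Also $R\to\mathcal I^{1/2}$ in probability. Therefore

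$$a^\top\widehat\Pi\beta_0=a^\top B(I_d-B^\dagger\Delta)=a^\top Z\,\mathcal I^{-1/2}+o_P(n^{-1/2}).$$

The vector $Z^\top a$ is the sample mean of $(a^\top\Theta V)\varepsilon$. This summand is centred, its covariance matrix $(a^\top\Theta a)\Omega$ tends to $\sigma_a^2I_d$, and its third absolute moment is $\lessapprox1$. Lyapunov's theorem completes the proof. □

## B.5 Proof of Theorem 3

Rotate $\Phi$ so that $\Phi^\top Q\Phi=\operatorname{diag}(a_j)$. Choose $S=O\mathcal I^{-1/2}$, with $O$ orthogonal, so that $S(\beta_0^\top\beta_0)^{-1}S^\top=\operatorname{diag}(b_l)$. Then

$$S\mathcal IS^\top=I_d,\qquad \frac2n\sum_{j,l}a_jb_l=\{1+o(1)\}\mathcal R_n.$$

Fix $h>0$, and let $\Delta=\Phi\theta S$, where the entries of $\theta\in\mathbb R^{(s-d)\times d}$ lie in $[-hn^{-1/2},hn^{-1/2}]$. Give the entries independent squared-cosine priors. By (13), $\mathcal R_n\to0$ implies $s/n\to0$. So $\|\theta\|_F=o(1)$ uniformly on this cube.

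The density of $P_\Delta$ with respect to the product of $N(0,\Sigma)$ and the law of $Y$ is $f(\beta^\top x,y)$. With $\dot\beta=\partial\beta/\partial\theta_{jl}$, the score for $\theta_{jl}$ is

$$g^\top\dot\beta^\top V+g^\top\dot\beta^\top\Sigma\beta\,U.$$

It is centred, because $V$ is independent of $(U,Y)$ and $E(g\,b^\top U)=\jmath(b^\top u)=0$ for all $b$.

Uniformly on the cube, $\|\dot\beta-\Phi_jS^l\|_\Sigma=o(1)$ and $\|\Phi_j^\top\Sigma\beta\|=o(1)$. By the moment condition on $g$, the score equals $(\Phi_j^\top V)(S^lg)$ up to $o(1)$ in $L^2$. Its variance is therefore at most $1+o(1)$. Applying the van Trees inequality conditionally on the other entries gives, for every estimator $\widetilde\theta$,

$$E(\widetilde\theta_{jl}-\theta_{jl})^2\ge\frac{1}{n\{1+\pi^2/h^2+o(1)\}},\tag{33}$$

uniformly in $j$ and $l$.

Define the linear map $\ell(\theta)=Q\Delta\beta_0^\dagger+(Q\Delta\beta_0^\dagger)^\top$, so that $\|\ell(\theta)\|_F^2=2\sum_{j,l}a_jb_l\theta_{jl}^2$. By (13) and (16), uniformly on the cube,

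$$\|\Pi(\beta_0+\Delta)-\Pi_0-\ell(\theta)\|_F=o(\mathcal R_n^{1/2}).$$

Given $\widetilde\Pi$, let $\ell(\widetilde\theta)$ be the projection of $\widetilde\Pi-\Pi_0$ onto the image of the cube under $\ell$. This image is convex, and its squared diameter is at most $5h^2\mathcal R_n$. So, for $b\ge5h^2$,

$$\frac{\|\ell(\widetilde\theta-\theta)\|_F^2}{\mathcal R_n}\le\min\Big\{\frac{\|\widetilde\Pi-\Pi(\beta_0+\Delta)\|_F^2}{\mathcal R_n},\ b\Big\}+o(1).$$

By (33), the Bayes risk for the truncated loss is at least $(1+\pi^2/h^2)^{-1}-o(1)$.

Finally, $\|\Delta\|_\Sigma^2\le Ch^2s/n$ on the cube. Hoeffding's inequality gives $\|\Delta\|_\infty^2\le Ch^2\log(n)/n$ with prior probability tending to one. For $b$ a large multiple of $h^2$, the prior therefore concentrates on $\mathcal N_n(b)$. The truncated loss is bounded, so the same lower bound holds for the supremum over $\mathcal N_n(b)$. Letting $h\to\infty$ completes the proof. □
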